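\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of the Range of Tightness of\\ Omura's Strong Converse Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For discrete memoryless channels with finite alphabets, Joudeh and Tan found the rates at which Omura's exponent equals the strong converse exponent of Dueck and K\"orner. They also found where each exponent touches the line $R-C_\infty$, with $C_\infty$ the R\'enyi capacity of order infinity. We give a shorter, self-contained proof of their full theorem. One identity writes the heights of both exponents above the line as minima of the same nonnegative function, whose zeros give the two contact ranges. Because a local minimum of a convex function is global, the identity also shows that the Dueck--K\"orner exponent always equals either Omura's exponent or the line. This dichotomy replaces the interpolation step of the original proof.
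\end{abstract}

\section{Introduction}
Let $W$ be a discrete memoryless channel (DMC) from a finite set $\mathcal X$ to a finite set $\mathcal Y$. For an input distribution $P$ and a test channel $V$, write $I(P,V)$ for the mutual information and $D(V\|W|P)$ for the conditional relative entropy. Logarithms are natural, $|t|^+:=\max\{t,0\}$, and a minimum over the empty set is $+\infty$.

At a rate $R$ above capacity, the probability of correct decoding tends to zero \cite{Wolfowitz1957}, and it does so exponentially in the blocklength \cite{Arimoto1973}. An argument of Omura \cite{Omura1975} bounds the optimal exponent from above by
\begin{equation*}
K_{\mathrm O}(R):=\min_{P,V:\ I(P,V)\ge R} D(V\|W|P),
\end{equation*}
and Dueck and K\"orner \cite{Dueck1979} proved that its exact value is
\begin{equation*}
K_{\mathrm{DK}}(R):=\min_{P,V}\big\{D(V\|W|P)+|R-I(P,V)|^+\big\}.
\end{equation*}

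Equality of these functions for all $R\le\log|\mathcal X|$ was asserted in \cite{Oohama2012}, but can fail. Joudeh and Tan \cite[Theorem~1]{JoudehTan2026} showed that it holds precisely up to a threshold $R^\star$, and located the rates at which either function lies on a certain line of slope one. The central step of their proof is a construction, which they credit to Csisz\'ar \cite{Csiszar1995} for fixed $P$. It interpolates between a minimizer for $K_{\mathrm{DK}}(R)$ and a distribution of mutual information $R^\star$, stops where the mutual information is $R$, and bounds the divergence there. The purpose of this note is to prove their theorem without that construction.

Two other papers are close to our argument. For i.i.d.\ random codes with a fixed codebook distribution, Tridenski and Zamir \cite[Theorem~5 and the discussion after it]{TridenskiZamir2018} obtained a similar picture with two thresholds, using supporting lines and explicit minimizers. Their two exponents agree at every rate once the codebook distribution is optimized, so that result does not locate the gap between $K_{\mathrm O}$ and $K_{\mathrm{DK}}$. Tridenski, Somekh-Baruch and Zamir \cite[proof of Lemma~1]{Tridenski2020}, in proving convergence of an algorithm for $K_{\mathrm{DK}}$, passed from a local to a global minimum of $D(V\|W|P)-I(P,V)$. We apply the same step to the comparison with $K_{\mathrm O}$.

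\subsubsection*{Contributions}
The theorem is due to Joudeh and Tan. We simplify its proof in two ways.
\begin{itemize}
\item[(i)] Both exponents are treated through one identity (Lemma~\ref{lem:identity}), from which their contacts with the line are read off without case distinctions.
\item[(ii)] Both directions of the range of equality follow at once from the fact that $K_{\mathrm{DK}}(R)$ equals either $K_{\mathrm O}(R)$ or the line.
\end{itemize}
The proof needs only textbook facts about relative entropy and about continuous and convex functions.

\section{An Identity for $K_{\mathrm{DK}}$ and $K_{\mathrm O}$}
We identify a pair $(P,V)$ with the joint distribution $J=P\times V$, and write $I(J)$ for its mutual information and $J_Y$ for its output marginal. The divergence $D(V\|W|P)$ is finite exactly on the set $\mathcal J$ of joint distributions that vanish wherever $W(y|x)=0$. Both minimizations may therefore be restricted to $\mathcal J$, which is compact and convex. Sums over $(x,y)$ run over the pairs with $W(y|x)>0$.

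\subsection{Endpoint line and thresholds}
Put $w(y):=\max_x W(y|x)$ and, in the notation of \cite{JoudehTan2026},
\begin{equation*}
C_\infty(W):=\log\sum_y w(y),\qquad Q^\star:=\mathrm e^{-C_\infty(W)}\,w .
\end{equation*}
The \emph{endpoint line} is $K_\infty(R):=R-C_\infty(W)$. For $J\in\mathcal J$, define
\begin{equation*}
\Delta(J):=D(J_Y\|Q^\star)+\sum_{x,y}J(x,y)\log\frac{w(y)}{W(y|x)} .
\end{equation*}
This is a finite relative entropy plus a linear function with nonnegative coefficients. Hence $\Delta$ is continuous, convex and nonnegative, and its zero set is
\begin{equation*}
\mathcal M:=\big\{J:\ J_Y=Q^\star,\ W(y|x)=w(y)\text{ on }\operatorname{supp}J\big\}.
\end{equation*}
(These two conditions already force $J\in\mathcal J$.) Placing each mass $Q^\star(y)$ on an input that attains $w(y)$ gives a point of $\mathcal M$. Thus $\min\Delta=0$, and $\mathcal M$ is nonempty, compact and convex. The continuous function $I$ maps it onto a compact interval,
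\begin{equation}
I(\mathcal M)=[R_\star,R^\star].
\label{eq:thresholds}
\end{equation}
The endpoints $R_\star:=\min_{\mathcal M}I$ and $R^\star:=\max_{\mathcal M}I$ are the two thresholds of \cite{JoudehTan2026}.

\subsection{Height above the line}
Let $G_R(J):=\Delta(J)+|I(J)-R|^+$. The penalty here is on mutual information \emph{above} $R$, opposite to the one in $K_{\mathrm{DK}}$.

\begin{lemma}
\label{lem:identity}
For all $R\ge0$ and $J=P\times V\in\mathcal J$,
\begin{equation*}
D(V\|W|P)+|R-I(J)|^+=K_\infty(R)+G_R(J).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
The terms $\log V(y|x)$ cancel in the difference
\begin{align*}
D(V\|W|P)-I(J)&=\sum_{x,y}J(x,y)\log\frac{J_Y(y)}{W(y|x)}\\
&=\Delta(J)-C_\infty(W),
\end{align*}
where the second equality uses $w=\mathrm e^{C_\infty(W)}Q^\star$. Now add the equality $I(J)+|R-I(J)|^+=R+|I(J)-R|^+$.
\end{IEEEproof}

When $I(J)\ge R$, the left side in Lemma~\ref{lem:identity} is also Omura's objective. Therefore
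\begin{align}
K_{\mathrm{DK}}(R)-K_\infty(R)&=\min_{J\in\mathcal J}G_R(J),\label{eq:DK}\\
K_{\mathrm O}(R)-K_\infty(R)&=\min_{J\in\mathcal J:\ I(J)\ge R}G_R(J).\label{eq:O}
\end{align}
By compactness, each minimum is attained whenever its feasible set is nonempty.

\section{Main Result}
\begin{theorem}[Joudeh and Tan \cite{JoudehTan2026}]
\label{thm:main}
Let $W$ be a DMC with finite alphabets, and let $R\ge0$. Then
\begin{itemize}
\item[(a)] $K_{\mathrm{DK}}(R)=K_\infty(R)\iff R\ge R_\star$;
\item[(b)] $K_{\mathrm O}(R)=K_\infty(R)\iff R_\star\le R\le R^\star$;
\item[(c)] $K_{\mathrm O}(R)=K_{\mathrm{DK}}(R)\iff R\le R^\star$.
\end{itemize}
In particular, $R>R^\star$ implies $K_{\mathrm O}(R)>K_{\mathrm{DK}}(R)=K_\infty(R)$.
\end{theorem}

\begin{IEEEproof}
\emph{Parts (a) and (b).} The function $G_R$ is nonnegative, and its zeros are the $J\in\mathcal M$ with $I(J)\le R$. By \eqref{eq:thresholds}, a zero exists exactly when $R\ge R_\star$, and a zero with $I(J)\ge R$ exists exactly when $R\in[R_\star,R^\star]$. In view of \eqref{eq:DK} and \eqref{eq:O}, these are (a) and (b).

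\emph{Part (c).} Let $J$ attain the minimum in \eqref{eq:DK}. If $I(J)\ge R$, then $J$ also attains the minimum in \eqref{eq:O}. If $I(J)<R$, then $G_R=\Delta$ on a neighborhood of $J$ in $\mathcal J$. In that case $J$ is a local, hence global, minimizer of the convex function $\Delta$, so $G_R(J)=\Delta(J)=0$. We have shown that
\begin{equation}
K_{\mathrm{DK}}(R)\in\{K_{\mathrm O}(R),\,K_\infty(R)\}.
\label{eq:dichotomy}
\end{equation}
Hence $K_{\mathrm O}(R)\ne K_{\mathrm{DK}}(R)$ is equivalent to
\begin{equation*}
K_{\mathrm{DK}}(R)=K_\infty(R)\ne K_{\mathrm O}(R).
\end{equation*}
By (a) and (b), this says that $R\ge R_\star$ and $R\notin[R_\star,R^\star]$, that is, $R>R^\star$. The final assertion follows because $K_{\mathrm O}\ge K_{\mathrm{DK}}$.
\end{IEEEproof}

\subsection{Comparison With the Original Proof}
The two proofs share their basic facts: the nonnegativity of relative entropy, the convexity of $D(V\|W|P)-I(P,V)$, and the connectedness of $\mathcal M$. The function $\Delta$ is the exact slack in the inequality of \cite[Lemma~2]{JoudehTan2026}, and \eqref{eq:thresholds} is observed in \cite[Lemma~3]{JoudehTan2026}. Writing such a slack as a sum of nonnegative terms is a familiar device; see \cite[Eq.~(28)]{TridenskiZamir2018}.

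The saving is in what is done with these facts. For (a) and (b), the proof in \cite{JoudehTan2026} tracks equality through three chains of inequalities, all of which are replaced here by the zero set of $G_R$. For (c), it treats the two directions separately, and in one of them it converts an infeasible minimizer into a feasible one. This requires choosing a point of $\mathcal M$ that attains $R^\star$, finding a crossing of the level $R$ by the intermediate value theorem, and estimating the divergence at the crossing. None of these steps occurs above. An infeasible minimizer is already a zero of $G_R$, so it can arise only at rates that (a) and (b) have settled.

\subsection{The Minimizers}
The argument applies to every minimizer, so it compares the solutions of the two problems as well as their values.

\begin{corollary}
If $0\le R\le R_\star$, the problems defining $K_{\mathrm{DK}}(R)$ and $K_{\mathrm O}(R)$ have the same minimizers. If $R\ge R_\star$, the minimizers for $K_{\mathrm{DK}}(R)$ are the $J\in\mathcal M$ with $I(J)\le R$.
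\end{corollary}
\begin{IEEEproof}
By the proof of (c), a minimizer in \eqref{eq:DK} with $I(J)<R$ belongs to $\mathcal M$, which requires $R>R_\star$. For $R\le R_\star$, all minimizers in \eqref{eq:DK} are therefore feasible in \eqref{eq:O}, and the first claim follows. For $R\ge R_\star$, the minimizers in \eqref{eq:DK} are the zeros of $G_R$, by (a).
\end{IEEEproof}

\section{Example: The Z-Channel}
Take binary alphabets with $W(0|0)=1$ and $W(0|1)=p\in(0,1)$. Then $C_\infty(W)=\log(2-p)$, $Q^\star=(1,1-p)/(2-p)$, and
\begin{equation*}
\Delta(J)=D(J_Y\|Q^\star)+J(1,0)\log\frac1p .
\end{equation*}
The only zero of $\Delta$ has $X=Y\sim Q^\star$, so $R_\star=R^\star=H(Q^\star)<\log2$. Thus $K_{\mathrm O}$ separates from $K_{\mathrm{DK}}$ immediately after the two reach the endpoint line.

At $R=\log2$, the only feasible point in \eqref{eq:O} has $X=Y$ with the uniform distribution $U$. The gap is the value of $\Delta$ there:
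\begin{equation*}
K_{\mathrm O}(\log2)-K_{\mathrm{DK}}(\log2)=D(U\|Q^\star)=\log\frac{2-p}{2\sqrt{1-p}} .
\end{equation*}

\section{Concluding Remarks}
By \eqref{eq:dichotomy}, the inequalities $K_\infty(R)\le K_{\mathrm{DK}}(R)\le K_{\mathrm O}(R)$ are never both strict. This is why the contacts with the endpoint line determine the whole range of tightness of Omura's exponent.

After Lemma~\ref{lem:identity}, the proof used only that $\mathcal J$ is compact and convex, that $I$ is continuous, and that $\Delta$ is continuous and convex with minimum zero. It therefore also applies when $P$ is restricted, in both exponents, to a nonempty closed convex set, as under a fixed composition or a linear cost constraint. If $\delta$ is the minimum of $\Delta$ over the restricted domain, one replaces $\Delta$ by $\Delta-\delta$, the line by $K_\infty+\delta$, and $\mathcal M$ by the set of points of that domain where $\Delta=\delta$.

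\end{document}
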